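\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
\vspace*{0.3in} {\bf ON CONVEX SETS WITH RAPIDLY OSCILLATING\\ METRIC PROJECTION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Akmal, Nam and Veerman found a planar convex set with $C^{1,1}$ boundary for which a difference quotient of the metric projection oscillates forever between two values. We determine how fast, and on how large a set, this can happen. Take a compact convex set in $\R^n$ with radii of curvature between $r$ and $R$, and two symmetric $m\times m$ matrices $A\ne B$ with spectra in $(r,R)$. Consider the exterior points where the difference quotients along an $m$-dimensional tangent subspace alternately approach the linear maps corresponding to radii of curvature $A$ and $B$, with $\nu$ oscillations per unit of logarithmic scale. We prove that such points exist only if $\nu\ell\le m$, and that they form a set of Hausdorff dimension at most $n-\nu\ell$, where $\ell$ is an explicit distance between $A$ and $B$. A single convex body, with $C^{1,1}$ boundary if $r>0$, attains this dimension whenever $\nu\ell<m$ and $A,B$ are scalar, as they always are for $m=1$.\\[1ex]
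{\bf AMS subject classifications.} 49J52, 52A20, 28A78, 26B25}

\section{A Convex Body with Oscillating Curvature}

For $-\infty<\alpha<\beta\le\infty$, let $\Sym_m(\alpha,\beta)$ be the set of symmetric $m\times m$ matrices with spectrum in $(\alpha,\beta)$. A number $a$ is identified with the scalar matrix $aI$. Put $\Gamma(H):=(H-\alpha)(\beta-H)^{-1}$, or $\Gamma(H):=H-\alpha$ if $\beta=\infty$. For $A,B\in\Sym_m(\alpha,\beta)$, define
\begin{equation}\label{ell}
\ell_{\alpha,\beta}(A,B):=\sum_{i=1}^m|\log\lambda_i|,\quad\mbox{where $\lambda_1,\dots,\lambda_m$ are the eigenvalues of }\Gamma(A)^{-1}\Gamma(B).
\end{equation}
This number is continuous in $\alpha,\beta,A,B$, also at $\beta=\infty$. For scalars $a<b$ it equals $m\log\frac{(b-\alpha)(\beta-a)}{(a-\alpha)(\beta-b)}$. Given $n\ge2$ and $0\le r<R\le\infty$, let $\mathcal K(r,R)$ consist of the nonempty compact convex sets in $\R^n$ with \emph{radii of curvature between $r$ and $R$}. In terms of the support function $h$, this means that $h-r\|\cdot\|$ is convex and, if $R<\infty$, so is $R\|\cdot\|-h$. Thus $\mathcal K(0,\infty)$ imposes no restriction, while for $r>0$ the members of $\mathcal K(r,R)$ are outer parallel bodies and have $C^{1,1}$ boundary.

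The metric projection onto a closed convex set is differentiable almost everywhere \cite{Asp}, and it is $C^1$ outside the set if the boundary is $C^2$ \cite{Hol}. Kruskal \cite{Kru} and Shapiro \cite{Sha} showed that it may lack a directional derivative, and Akmal, Nam and Veerman \cite{ANV} obtained a planar example with $C^{1,1}$ boundary; see also \cite{Vee}, and \cite{Zaj,Zam} for results on the Baire category of the exceptional set. In the $C^{1,1}$ example of \cite{ANV}, the difference quotient completes an oscillation each time the scale shrinks by a fixed factor. Our aim is to find the limits of this behavior. Theorem \ref{main} shows that, in $\mathcal K(r,R)$, oscillation between radii of curvature $A$ and $B$ with frequency $\nu$ requires $\nu\ell_{r,R}(A,B)\le m$ and is confined to a set of dimension at most
$$n-\nu\,\ell_{r,R}(A,B).$$
For scalar $A,B$, this dimension is attained at every frequency below the critical one. For other pairs we prove sharpness only in an asymptotic sense, at low frequencies.

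In this section we build the extremal body. We first construct functions with oscillating Hessian and then attach them to the support function of a ball. Throughout, $|\cdot|$ applied to a set is Lebesgue measure and $\dim$ is Hausdorff dimension. When a pair $A,B$ is given, we write
$$H_i:=A\ \mbox{ for odd }i,\qquad H_i:=B\ \mbox{ for even }i.$$
A sequence $t_1>t_2>\cdots\to0$ has \emph{frequency at least $\nu$} if $\liminf_{s\to0^+}\frac{\#\{i\,:\,t_i\ge s\}}{2\log(1/s)}\ge\nu$.

Fix real numbers $\alpha<c<\beta$, and let $Q:=[-\frac12,\frac12]^m$. A \emph{cell} with parameters $M\ge2$ and $N\ge1$ consists of a function and a family of cubes. The function $\psi\in C^{1,1}(\R^m)$ vanishes outside $Q$ and satisfies $\alpha\le c+D^2\psi\le\beta$ a.e., so that $\|\nabla\psi\|\le\beta-\alpha$. The family consists of $N$ \emph{marked} cubes from the subdivision of $Q$ into $M^m$ equal closed cubes, and $\psi$ is affine on each of them.

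Given cells $\psi_1,\psi_2,\dots$ with parameters $M_j,N_j$, put $s_0:=1$ and $s_j:=(M_1\cdots M_j)^{-1}$. Generation $0$ consists of $Q$. In each cube of generation $j-1$, with center $y$, we place the copy $s_{j-1}^2\psi_j((\cdot-y)/s_{j-1})$ of $\psi_j$. The corresponding copies of the marked cubes form generation $j$. Let $f$ be the sum of all the functions so placed, and let $Z$ be the set of points that lie in a cube of every generation. We measure the distance of $c+D^2f$ from a matrix $H$ at a given scale by
$$\mathcal D(z,w,H):=\|\nabla f(z+w)-\nabla f(z)-(H-c)w\|.$$

\begin{Lemma}\label{cells}
The function $f$ is $C^{1,1}$, vanishes outside $Q$, and satisfies $\alpha\le c+D^2f\le\beta$ a.e. On a cube of generation $j-1$, the difference between $\nabla f$ and the gradient of the copy of $\psi_j$ is within $2(\beta-\alpha)s_j$ of a constant. Moreover,
$$\dim Z\ge\liminf_{j\to\infty}\frac{\log(N_1\cdots N_j)}{\log(M_1\cdots M_{j+1})}.$$
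\end{Lemma}
\noindent{\bf Proof:} Each copy is placed where the preceding partial sum is affine, so all partial sums satisfy the Hessian bounds. The copies of $\psi_{j+1},\psi_{j+2},\dots$ contribute at most $(\beta-\alpha)\sum_{i\ge j}s_i\le2(\beta-\alpha)s_j$ to the gradient. This proves the assertions about $f$. Now spread a unit mass over $Z$ by dividing the mass of each cube equally among its children. A set with diameter in $[s_{j+1},s_j)$ meets at most $2^m$ cubes of generation $j$, so its mass is at most $2^m/(N_1\cdots N_j)$. The mass distribution principle gives the last assertion. \qed

\medskip
Our first cells are radial. As in the alternation of segments and arcs in \cite{ANV}, the radial second derivative switches between its two extreme values.

\begin{Lemma}\label{radial}
Let $a<b$ be scalars in $\Sym_m(\alpha,\beta)$, let $\ell:=\ell_{\alpha,\beta}(a,b)$, and let $0<\nu<m/\ell$. There are cells with $\dim Z\ge m-\nu\ell$, and a Lipschitz function $g$ on $(0,1]$ with $\alpha\le g'\le\beta$ a.e., having the following property. For every $\eps>0$ there is a sequence $\{t_i\}$ of frequency at least $\nu$ such that $g(t_{2i-1})=at_{2i-1}$, $g(t_{2i})=bt_{2i}$, and
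$$\mathcal D\big(z,w,g(t)/t\big)\le\eps t\quad\mbox{whenever }z\in Z\mbox{ and }\|w\|=t\in[t_{2i},t_{2i-1}].$$
\end{Lemma}
\noindent{\bf Proof:} Put $\rho:=e^{\ell/m}$. We define a continuous piecewise affine function $g_j$ on $[0,\infty)$, starting with $g_j(t)=ct$ for $t\ge1/2$. As $t$ decreases from $1/2$, we steer the ratio $g_j(t)/t$ through the list $c,a,b,a,\dots,b,a,c$, in which the step from $a$ to $b$ and back is made $j$ times. Slope $\alpha$ is used to raise the ratio and slope $\beta$ to lower it. A passage from $a$ to $b$ multiplies $t$ by $\frac{a-\alpha}{b-\alpha}$, and the return multiplies it by $\frac{\beta-b}{\beta-a}$. Hence the list ends at $t=\gamma\rho^{-j}$, with $\gamma>0$ independent of $j$. Below this point we again put $g_j(t)=ct$. Let
$$\psi_j(w):=\int_{1/2}^{\|w\|}(g_j(t)-ct)\,dt.$$
For $\|w\|=t$ we have $\nabla\psi_j(w)=(g_j(t)/t-c)w$. Each eigenvalue of $c+D^2\psi_j(w)$ equals $g_j'(t)$ or $g_j(t)/t$, and so lies in $[\alpha,\beta]$.

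Let $M_j:=M_0\lceil e^{j/\nu}\rceil$, and mark the cubes contained in the ball $\|w\|\le\gamma\rho^{-j}$, where $\psi_j$ is constant. Since $e^{1/\nu}>\rho$, a large integer $M_0$ ensures that $1/M_j\le\gamma\rho^{-j}$ and $N_j\ge\gamma'(M_j\rho^{-j})^m$ for all $j$, with $\gamma'>0$. Then
$$\log(1/s_j)=\frac{j^2}{2\nu}+O(j),\qquad\log(N_1\cdots N_j)\ge\Big(\frac m\nu-\ell\Big)\frac{j^2}2-O(j),$$
and Lemma \ref{cells} gives $\dim Z\ge m-\nu\ell$.

Define $g(t):=s_{j-1}g_j(t/s_{j-1})$ on $[s_j,s_{j-1}]$. It equals $ct$ at both ends of this interval. A point $z\in Z$ lies within $\gamma\rho^{-j}s_{j-1}$ of the center of a cube of generation $j-1$. If $j$ is large and $\|w\|=t\in[s_j,s_{j-1}/4]$, then $z+w$ is in the same cube, and Lemma \ref{cells} yields
$$\mathcal D\big(z,w,g(t)/t\big)\le2(\beta-\alpha)\gamma\rho^{-j}s_{j-1}+4(\beta-\alpha)s_j\le6(\beta-\alpha)\gamma\rho^{-j}s_{j-1}.$$
The $j$ passages from $a$ to $b$ inside $[s_j,s_{j-1}]$ form a geometric progression with ratio $\rho$. So the required estimate holds on all of them, with a number of exceptions bounded independently of $j$. At least $j^2/2-O(j)$ passages above $s_j$ remain, and we take their endpoints as $\{t_i\}$. \qed

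\medskip
For general matrices we use lamination, a standard tool of convex integration; see, e.g., \cite{MS}. For $\beta<\infty$ and $\lambda_i$ as in \eqref{ell}, put
\begin{equation}\label{Lambda}
\Lambda(A,B):=\frac{\det(\beta-B)}{\det(\beta-A)}\prod_{i=1}^m\max(1,\lambda_i),\qquad\mbox{so that}\quad\Lambda(A,B)\Lambda(B,A)=e^{\ell_{\alpha,\beta}(A,B)}.
\end{equation}
By simultaneous diagonalization, there is a matrix $P$ with
\begin{equation}\label{diag}
\det P>0,\qquad P^T\Gamma(A)P=I,\qquad P^T\Gamma(B)P=\mathrm{diag}(\lambda_1,\dots,\lambda_m).
\end{equation}

\begin{Lemma}\label{lam}
Let $A,B\in\Sym_m(\alpha,\beta)$, let $G\subset\R^m$ be bounded and open, and let $\eta>0$. There is a $C^{1,1}$ function $\psi$ with compact support in $G$ such that $\|\nabla\psi\|\le\eta$, $\alpha\le A+D^2\psi\le\beta$ a.e., and $A+D^2\psi=B$ on an open set $G'\subset G$ with $|G'|\ge(1-\eta)|G|/\Lambda(A,B)$.
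\end{Lemma}
\noindent{\bf Proof:} Suppose first that $B=A+ee^T$ with $e\ne0$. Then all $\lambda_i\ge1$, so $\Lambda(A,B)=\det(B-\alpha)/\det(A-\alpha)$. The function $\theta\mapsto\det(A-\alpha+\theta ee^T)$ is affine, with a zero $-\theta_0<0$. Hence $\Lambda(A,B)=(1+\theta_0)/\theta_0$. Take $\theta<\theta_0$ close to $\theta_0$, and a $1$-periodic $C^{1,1}$ function $\phi$ with $\phi''=1$ on an interval of length $\theta/(1+\theta)$ and $\phi''=-\theta$ on the rest of the period. Take also $\chi\in C_c^\infty(G;[0,1])$ equal to $1$ on an open set of nearly full measure. For $\psi(w):=k^{-2}\chi(w)\phi(k\langle e,w\rangle)$, we have $\nabla\psi=O(1/k)$ and $D^2\psi=\chi\phi''ee^T+O(1/k)$. The segment from $A-\theta ee^T$ to $B$ is a compact subset of $\Sym_m(\alpha,\beta)$, so any large $k$ will do. The case $B=A-ee^T$ is the same, with $\det(\beta-\cdot)$ in place of $\det(\cdot-\alpha)$.

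In general, change the diagonal entries in \eqref{diag} from $1$ to $\lambda_i$ one at a time. Since $H=\beta-(\beta-\alpha)(I+\Gamma(H))^{-1}$, this joins $A$ to $B$ in $\Sym_m(\alpha,\beta)$ by at most $m$ steps of rank one. The values of $\Lambda$ for these steps have product $\Lambda(A,B)$. Apply the first case repeatedly, each time inside the open set just produced, and add the resulting functions. \qed

\begin{Lemma}\label{general}
Let $A\ne B$ belong to $\Sym_m(\alpha,\beta)$, let $\ell:=\ell_{\alpha,\beta}(A,B)$, and let $\eps>0$. For every sufficiently small $\nu>0$ there are cells with $\dim Z\ge m-\nu(\ell+\eps)$, and a sequence $\{t_i\}$ of frequency at least $\nu$, such that $\mathcal D(z,w,H_i)\le\eps t_i$ whenever $z\in Z$ and $\|w\|\le t_i$.
\end{Lemma}
\noindent{\bf Proof:} Fix $k$, and consider the list $c,H_1,\dots,H_{2k},c$. Start with $G_0:=\mathrm{int}\,Q$ and $t_0:=1$. For $i=1,\dots,2k+1$, apply Lemma \ref{lam} in $G_{i-1}$ to the $i$th pair of consecutive entries, with gradient at most $\eps t_{i-1}/8$. Inside the resulting set $G'$ choose a relatively compact open set $G_i$ of nearly full measure, and then $0<t_i\le t_{i-1}/2$ smaller than the distance from $G_i$ to $\partial G'$. Let $\psi$ be the sum of the $2k+1$ functions. By \eqref{Lambda} we can arrange that $|G_{2k+1}|\ge2\gamma e^{-k\ell}$, with $\gamma>0$ independent of $k$. On $G_{2k+1}$ we have $D^2\psi=0$. For $z$ in this set, $1\le i\le2k$ and $\|w\|\le t_i$,
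$$\|\nabla\psi(z+w)-\nabla\psi(z)-(H_i-c)w\|\le2\sum_{l\ge i}\eps t_l/8\le\eps t_i/2.$$

Let $M:=\lfloor e^{k/\nu}\rfloor$ and mark the cubes contained in $G_{2k+1}$. For small $\nu$, their number is at least $\gamma e^{-k\ell}M^m$, and also $1/M<t_{2k}$ and $4(\beta-\alpha)/M\le\eps t_{2k}/2$. Use this cell in every generation. By Lemma \ref{cells}, the numbers $t_iM^{-j}$, with $1\le i\le2k$ and $j\ge0$, satisfy the required estimate. They have frequency at least $k/\log M\ge\nu$. Finally, $\dim Z\ge m-(k\ell-\log\gamma)/\log M$. This is at least $m-\nu(\ell+\eps)$ if $k$ is chosen large and then $\nu$ is small. \qed

\medskip
We pass to the sphere by the classical stereographic representation of support functions, which takes scalar Hessians to scalar curvature matrices. For $z\in\R^{n-1}$, let
$$Y(z):=\big(z,1-\|z\|^2/4\big),\qquad\sigma(z):=\|Y(z)\|=1+\|z\|^2/4,\qquad u:=Y/\sigma.$$
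The matrix $J:=\sigma Du=DY-u\nabla\sigma^T$ is an isometry of $\R^{n-1}$ onto $u^\perp$. Given a compactly supported $\varphi\in C^{1,1}(\R^{n-1})$, let $h_\varphi$ be the continuous positively homogeneous function on $\R^n$ with $h_\varphi\circ Y=\varphi$. Put $h:=c\|\cdot\|+h_\varphi$ and $p:=\nabla h\circ u$. For a symmetric matrix $H$ of any size, define
$$T_z(H):=c+\sigma(z)(H-c)+\tfrac12\big(\varphi(z)-\langle z,\nabla\varphi(z)\rangle\big).$$

\begin{Lemma}\label{chart}
Almost everywhere, $Dp=\sigma^{-1}JW$ and $D^2h(u)=JWJ^T$, where $W(z):=T_z(c+D^2\varphi(z))$.
\end{Lemma}
\noindent{\bf Proof:} Let $p_0:=\nabla h_\varphi\circ Y$, so that $p=cu+p_0$. Euler's identity and the chain rule give $\langle p_0,Y\rangle=\varphi$ and $DY^Tp_0=\nabla\varphi$. Since $Y-DY\,z=\sigma e_n$, it follows that $\sigma\langle p_0,e_n\rangle=\varphi-\langle z,\nabla\varphi\rangle$. Differentiating the same two identities, we get $Y^TDp_0=0$ and $DY^TDp_0=D^2\varphi+\frac12\langle p_0,e_n\rangle I$. Therefore
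$$Dp_0=JJ^TDp_0=J\big(D^2\varphi+\tfrac12\langle p_0,e_n\rangle I\big),$$
which is the first formula. The second follows from $D^2h(u)Du=Dp$ and $D^2h(u)u=0$. \qed

\medskip
Now fix $c\in(r,R)$. Let $1\le m\le n-1$, $r<\alpha<c<\beta<R$ and $0<\eta<\alpha$, and let $f$ be built from cells as above. Write $z=(z',z'')\in\R^m\times\R^{n-1-m}$ and set
$$\varphi(z):=\chi(z'')\,\xi^2f(z'/\xi).$$
Here $\xi>0$, and $\chi$ is a smooth cutoff function with values in $[0,1]$ that equals $1$ near $0$. If $m=n-1$, there is no variable $z''$ and $\chi=1$. For fixed $\chi$, both $\varphi$ and $\nabla\varphi$ are $O(\xi)$, and $D^2\varphi=\chi\,(D^2f(z'/\xi)\oplus0)+O(\xi)$. Choose the support of $\chi$ small, and then $\xi$ small. We obtain $r\le W\le R$ a.e. and
\begin{equation}\label{patch}
\sigma(z)\le2,\qquad|T_z(q)-q|\le\eta\qquad\mbox{for }q\in[\alpha,\beta]\mbox{ and }z\in\xi Q\times\mathrm{supp}\,\chi.
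\end{equation}
We call $h_\varphi$ an \emph{$\eta$-patch} made from $f$, and $u(\xi Q\times\mathrm{supp}\,\chi)$ its \emph{base}. The base, and the maximum of $|h_\varphi|$ on the unit sphere, can be made arbitrarily small.

Take one patch for every $m$, every rational choice of $\alpha,\beta,\eta$, and every admissible rational choice of the data $(a,b,\nu)$ in Lemma \ref{radial} or $(A,B,\eps,\nu)$ in Lemma \ref{general}. Choose and rotate these patches $h_1,h_2,\dots$ so that their bases lie in pairwise disjoint open spherical caps and $|h_i|\le2^{-i}c$ on the unit sphere. By Lemma \ref{chart}, the Hessian of each partial sum of
$$h^*:=c\|\cdot\|+h_1+h_2+\cdots$$
is a.e. at least that of $r\|\cdot\|$ and, if $R<\infty$, at most that of $R\|\cdot\|$. The partial sums are locally $C^{1,1}$ away from the origin. So they satisfy the convexity conditions defining $\mathcal K(r,R)$ on segments that miss the origin, and by continuity on all segments. These conditions pass to the limit.

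\begin{Definition}
We denote by $K^*\in\mathcal K(r,R)$ the convex body with support function $h^*$. It is chosen once for given $n$, $r$ and $R$.
\end{Definition}

\section{An Oscillation Inequality}

Ivanov \cite{Iva} proved that the right difference quotients of a nondecreasing function on an interval cross $[a,b]\subset(0,\infty)$ back and forth $k$ times on at most a fraction $(a/b)^k$ of the interval; see also \cite{CE}, and \cite{Dub} for the earlier inequality for martingales. For averages in several variables, exponential decay is known with rates that come from covering arguments \cite{KW,Mor}. We need the exact rate, for gradients that are nearly affine on spheres. The point of the first lemma is that overlapping balls cause no loss of a constant factor.

\begin{Lemma}\label{union}
Let $m\ge2$ and $0<\eps<1$, and let $U\subset\R^m$ be a finite union of open balls $\B_i$ with radii $t_i$. Let $f_1,\dots,f_m$ be $1$-Lipschitz functions on $\R^m$, and suppose that the oscillation of $f_1$ on each sphere $\partial\B_i$ is at most $\eps t_i$. Then
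$$\Big|\int_U\det D(f_1,\dots,f_m)\Big|\le5m^{3/2}\sqrt\eps\,|U|.$$
\end{Lemma}
\noindent{\bf Proof:} We may assume that no ball contains another and that $t_1\ge t_2\ge\cdots$. Each $I_i:=f_1(\partial\B_i)$ is a compact interval. If two of the balls meet, then so do their boundaries, because $m\ge2$. In that case $I_i\cap I_j\ne\emptyset$, and the nearest point map $\pi_i:\R\to I_i$ sends $I_j$ into itself.

For $i=1,2,\dots$ in turn, starting from $f_1$, compose the current function with $\pi_i$ on $\B_i$ and leave it unchanged elsewhere. By induction, after step $i$ the function maps $\partial\B_j$ into $I_j$ for every $j$, and $\B_j$ into $I_j$ for $j\le i$. In particular the two definitions agree on $\partial\B_i$ at each step, so the function stays $1$-Lipschitz. The final function $\tilde f$ equals $f_1$ outside $U$, and its oscillation on the whole ball $\B_i$ is at most $\eps t_i$. The Jacobian of $(f_1-\tilde f,f_2,\dots,f_m)$ vanishes a.e. outside $U$, and it has integral zero because the first component has compact support. Hence we may replace $f_1$ by $\tilde f$.

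Put $\eta:=\sqrt\eps$, and let $\B_i'$ be the ball concentric with $\B_i$ of radius $(1-\eta)t_i$. We recall the proof of the known estimate $|\bigcup\B_i'|\ge(1-\eta)^m|U|$. The homothety taking $\B_i$ to $\B_i'$ moves the points of $\B_i$ by less than $\eta t_i$, which is at most $\eta t_j$ for $j<i$. So it maps $\B_i\setminus\bigcup_{j<i}\B_j$ into $\B_i'\setminus\bigcup_{j<i}\B_j'$, and it remains to sum over $i$.

For each $i$, take the dyadic cubes with diameter in $[\eta t_i/2,\eta t_i)$ that meet $\B_i'$. They lie in $\B_i$. If such a cube $Q'$ has side $l$, Stokes' theorem gives
$$\Big|\int_{Q'}\det D(\tilde f,f_2,\dots,f_m)\Big|\le\eps t_i\cdot2m\,l^{m-1}\le4m^{3/2}\eta|Q'|.$$
The maximal cubes among all those chosen have disjoint interiors and cover $\bigcup\B_i'$. The rest of $U$ has measure at most $m\eta|U|$, and the Jacobian is bounded by $1$ there. \qed

\begin{Lemma}\label{null}
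Let $\beta<\infty$ and $A,B\in\Sym_m(\alpha,\beta)$. There are matrices $P_1,P_2$ such that $L(H):=\det(P_1H+P_2)$ is nonnegative for symmetric $H$ with $\alpha\le H\le\beta$, and $L(B)=\Lambda(A,B)L(A)>0$.
\end{Lemma}
\noindent{\bf Proof:} Take $P$ from \eqref{diag}. Let $\Theta$ be the diagonal matrix with entry $1$ where $\lambda_i>1$ and entry $0$ elsewhere, and put
$$L(H):=\det\big(\Theta P^T(H-\alpha)+(I-\Theta)P^{-1}(\beta-H)\big).$$
For $H\in\Sym_m(\alpha,\beta)$, factoring out $P^{-1}(\beta-H)$ on the right gives
$$L(H)=\det\big(\Theta P^T\Gamma(H)P+I-\Theta\big)\,\frac{\det(\beta-H)}{\det P}.$$
The first factor is a principal minor of a positive definite matrix, the empty minor being $1$. It equals $1$ at $A$ and $\prod\max(1,\lambda_i)$ at $B$. Nonnegativity on the closure follows by continuity. \qed

\medskip
Let $\Sigma_m$ be the unit sphere of $\R^m$ if $m\ge2$, and let $\Sigma_1:=\{1\}$. Thus our difference quotients are one-sided when $m=1$.

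\begin{Theorem}\label{osc}
Let $\beta<\infty$, $A,B\in\Sym_m(\alpha,\beta)$ and $0<\ell'<\ell_{\alpha,\beta}(A,B)$. There is $\eps>0$ with the following property. Let $F$ be the gradient of a $C^{1,1}$ function on an open ball $\Omega\subset\R^m$, with $\alpha\le DF\le\beta$ a.e. Let $X_k$ be the set of $y\in\Omega$ for which there are radii $d(y;\partial\Omega)>t_1>\dots>t_{2k+1}>0$ with
\begin{equation}\label{near}
\|F(y+t_iw)-F(y)-t_iH_iw\|<\eps t_i\quad\mbox{for all }w\in\Sigma_m\mbox{ and all }i.
\end{equation}
Then $|X_k|\le e^{-k\ell'}|\Omega|$ for every $k$.
\end{Theorem}
\noindent{\bf Proof:} Suppose first that $m\ge2$. The set $X_k$ is open. Given a compact $X\subset X_k$, choose finitely many $y\in X$ whose smallest balls $\B(y,t_{2k+1}(y))$ cover $X$, and let $U_i$ be the union of the balls $\B(y,t_i(y))$ over these points. Then $\Omega\supset U_1\supset\dots\supset U_{2k+1}\supset X$.

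The components of $y\mapsto F(y)-H_iy$ extend to $(\beta-\alpha)$-Lipschitz functions on $\R^m$. They oscillate by at most $2\eps t_i(y)$ on the boundary of each ball used in $U_i$. Up to sign, every minor of $DF-H_i$ of positive order is the Jacobian of some of these components together with some coordinate functions, so Lemma \ref{union} applies to it. If $L$ is given by Lemma \ref{null} for $(A,B)$ or for $(B,A)$, then $L(DF)-L(H_i)$ is a linear combination of such minors, by the Cauchy--Binet formula. Therefore
$$\Big|\int_{U_i}L(DF)-L(H_i)|U_i|\Big|\le C\sqrt\eps\,|U_i|,$$
where $C$ depends only on $\alpha,\beta,A,B$. Take the function $L$ belonging to $(H_i,H_{i+1})$. Since $L(DF)\ge0$ and $U_{i+1}\subset U_i$,
$$\big(L(H_{i+1})-C\sqrt\eps\big)|U_{i+1}|\le\big(L(H_i)+C\sqrt\eps\big)|U_i|.$$
By \eqref{Lambda}, this gives $|U_{i+2}|\le e^{-\ell'}|U_i|$ if $\eps$ is small. Hence $|X|\le e^{-k\ell'}|\Omega|$.

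The case $m=1$ is Ivanov's inequality with a two-sided bound on $F'$, and we include a short proof. Changing all signs if necessary, assume $A<B$. Put $a:=A+\eps$ and $b:=B-\eps$, where $\eps$ is so small that $a<b$ and $\ell_{\alpha,\beta}(a,b)\ge\ell'$. Now let $U_j$ be the set of $y\in\Omega$ for which there are $y_1>\dots>y_j>y$ in $\Omega$ such that the chord of $F$ over $[y,y_i]$ has slope $<a$ for odd $i$ and slope $>b$ for even $i$. These open sets decrease, and $X_k\subset U_{2k+1}$. We claim that
\begin{equation}\label{sun}
\int_{U_j}F'\ge b|U_j|\ \mbox{ for even }j,\qquad\int_{U_j}F'\le a|U_j|\ \mbox{ for odd }j.
\end{equation}
Let $j$ be even and $G(y):=F(y)-by$. Almost every level set of $G$ is finite and consists of points where $G'$ exists and is nonzero. Let $y\in U_j$ lie in such a level set, with $G'(y)<0$. Since $G(y_j)>G(y)$, the next point $y'$ of the level set lies in $(y,y_j)$, and $G'(y')>0$. The chord over $[y,y']$ has slope $b$. Removing it from the chords over $[y,y_i]$ preserves both kinds of slope inequality, so $y'\in U_j$. As $y\mapsto y'$ is injective, the sum of $\mathrm{sgn}\,G'$ over the part of the level set in $U_j$ is nonnegative. The area formula gives $\int_{U_j}G'\ge0$. For odd $j$, argue in the same way with $G(y):=ay-F(y)$.

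Integrate the nonnegative functions $F'-\alpha$ and $\beta-F'$ over $U_{j+1}\subset U_j$ and use \eqref{sun}. We get $(b-\alpha)|U_{j+1}|\le(a-\alpha)|U_j|$ for odd $j$, and $(\beta-a)|U_{j+1}|\le(\beta-b)|U_j|$ for even $j$. Thus $|U_{2k+1}|\le e^{-k\ell'}|\Omega|$. \qed

\begin{Remark}{\rm The rate cannot exceed $\ell_{\alpha,\beta}(A,B)$ for any pair $A,B$. Run the induction in the proof of Lemma \ref{general} in $\Omega$, starting from a quadratic function with Hessian $A$ and using the list $A,H_1,\dots,H_{2k+1}$. For given $\eps$ and $k$, it produces $F$ with $|X_k|\ge\frac12e^{-k\ell_{\alpha,\beta}(A,B)}|\Omega|$.}
\end{Remark}

\section{The Metric Projection}

Let $K\in\mathcal K(r,R)$, and let $\Pi(x)$ be the point of $K$ nearest to $x$. The map $\Pi$ is $1$-Lipschitz and is the gradient of the convex function $\frac12\|x\|^2-\frac12d(x;K)^2$. For $x\notin K$ we write $\delta=\delta(x):=d(x;K)$ and $\mathbf n(x):=(x-\Pi(x))/\delta=\nabla\delta(x)$. Let $1\le m\le n-1$. A \emph{frame} at $x$ is an $n\times m$ matrix $V$ whose columns are orthonormal and orthogonal to $\mathbf n(x)$.

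If $\partial K$ is smooth and $V$ spans principal directions with radii of curvature given by the matrix $H$, then $V^TD\Pi(x)V=H(H+\delta)^{-1}$. Accordingly, for any $K$ and any positive definite $H$, we call $t>0$ an \emph{$(H,\eps)$-scale} for $(x,V)$ if
\begin{equation}\label{scale}
\Big\|V^T\,\frac{\Pi(x+tVw)-\Pi(x)}t-H(H+\delta)^{-1}w\Big\|<\eps\quad\mbox{for all }w\in\Sigma_m.
\end{equation}
The quotient in \eqref{scale} is a $2$-Lipschitz function of $\log t$.

\begin{Definition}
Let $A\ne B$ belong to $\Sym_m(r,R)$, and let $\nu,\eps>0$. Let $\mathcal N_\eps(x,V,s)$ be the supremum of all $k$ for which there are $1\ge t_1>\dots>t_{2k+1}\ge s$ such that each $t_i$ is an $(H_i,\eps)$-scale for $(x,V)$, or $0$ if there is no such $k$. Let $E_\eps(A,B,\nu)$ be the set of $x\notin K$ having a frame $V$ with
$$\limsup_{s\to0^+}\frac{\mathcal N_\eps(x,V,s)}{\log(1/s)}\ge\nu.$$
Finally, put $E(A,B,\nu):=\bigcap_{\eps>0}E_\eps(A,B,\nu)$.
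\end{Definition}

At each point of $E(A,B,\nu)$, some directional derivative of $\Pi$ fails to exist. Interchanging $A$ and $B$ does not change these sets.

\begin{Lemma}\label{bounds}
If $\Pi$ is differentiable at $x\notin K$, then $D\Pi(x)$ is symmetric and annihilates $\mathbf n(x)$. Its eigenvalues on $\mathbf n(x)^\perp$ lie between $r/(r+\delta)$ and $R/(R+\delta)$, the latter being $1$ if $R=\infty$.
\end{Lemma}
\noindent{\bf Proof:} The map $\Pi$ is a gradient and is constant on normal rays, which gives the first statement. Let $v\perp\mathbf n(x)$ be an eigenvector with eigenvalue $\mu\in[0,1]$. Then $D\mathbf n(x)v=(1-\mu)v/\delta$. The vector $\Pi-r\mathbf n$ is a subgradient of the convex function $h-r\|\cdot\|$ at $\mathbf n$. Monotonicity of subgradients gives $\big(\mu-r(1-\mu)/\delta\big)(1-\mu)\ge0$, so $\mu\ge r/(r+\delta)$. If $R<\infty$, then $0\le D^2h\le R/\|\cdot\|$ in the sense of distributions away from the origin. Hence $h$ is locally $C^{1,1}$ there, and $\Pi=\nabla h\circ\mathbf n$ gives $\mu\le R(1-\mu)/\delta$. \qed

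\begin{Lemma}\label{upper}
Let $K\in\mathcal K(r,R)$, $A,B\in\Sym_m(r,R)$ and $0<\ell'<\ell_{r,R}(A,B)$, and let $S\subset\R^n\setminus K$ be compact. There is $\eps>0$ such that, for every $\nu>0$, the set $E_\eps(A,B,\nu)\cap S$ is empty if $\nu\ell'>m$ and has dimension at most $n-\nu\ell'$ otherwise.
\end{Lemma}
\noindent{\bf Proof:} The pairs $(x,V)$, with $x\in S$ and $V$ a frame at $x$, form a compact set. It is therefore enough to find an $\eps$ that works for the pairs in some neighborhood, independent of $\nu$, of a given pair $(x_0,V_0)$.

Let $\phi(q):=q/(q+\delta(x_0))$, $A_0:=\phi(A)$ and $B_0:=\phi(B)$. Applying $\phi$ to a matrix and to both endpoints multiplies $\Gamma$ by a positive constant. Thus $\ell_{\phi(r),\phi(R)}(A_0,B_0)=\ell_{r,R}(A,B)$. Choose real numbers $\alpha<\phi(r)$ and $\beta>\phi(R)$ with $\ell_{\alpha,\beta}(A_0,B_0)>\ell'$. Let $\eps_0<\|A_0-B_0\|$ be a tolerance given by Theorem \ref{osc} for these data, and put $\eps:=\eps_0/6$.

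By Lemma \ref{bounds} and the continuity of $\mathbf n$ and $\delta$, we have $\alpha\le V_0^TD\Pi\,V_0\le\beta$ a.e. in some ball $\B(x_0,3\varrho)$ disjoint from $K$. On a section of this ball by a plane $y+V_0\R^m$, the map $F(\zeta):=V_0^T\Pi(y+V_0\zeta)$ is a Lipschitz gradient. The maps $F-\alpha\,\mathrm{id}$ and $\beta\,\mathrm{id}-F$ are monotone on almost every section, and by continuity on every section. So Theorem \ref{osc} applies to each of them. Let $O_k$ be the open set of points of $\B(x_0,2\varrho)$ that satisfy \eqref{near} in their section, for $A_0,B_0,\eps_0$ and some $2k+1$ decreasing radii smaller than $\varrho$. Every section of $O_k$ has $m$-dimensional measure $O(e^{-k\ell'})$, uniformly, and hence $|O_k|=O(e^{-k\ell'})$.

We use the neighborhood in which $\|x-x_0\|<\varrho$, $\|V-V_0\|<\eps$, and the matrices $A(A+\delta)^{-1}$ and $B(B+\delta)^{-1}$ are within $\eps$ of $A_0$ and $B_0$. Suppose that $t\ge s$ is an $(A,\eps)$-scale for such a pair and that $\|y-x\|<\eps s$. In \eqref{scale}, replace $x$ by $y$, $V$ by $V_0$, and $A(A+\delta)^{-1}$ by $A_0$. The three changes cost at most $2\eps$, $2\eps$ and $\eps$, so the inequality remains true with $\eps_0$ on the right. The same holds for $B$. Moreover, the quotients at an $(A,\eps)$-scale and at a $(B,\eps)$-scale differ by more than $2\eps$ for some $w$, so the logarithms of these scales differ by more than $\eps$. Thus only boundedly many oscillations take place at scales above $\varrho$.

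Fix $0<\nu'<\nu$, and let $S_j$ be the set of $x$ with $\B(x,\eps e^{-j})\subset O_{\lceil\nu'j\rceil}$. By the previous paragraph, each point of $E_\eps(A,B,\nu)$ arising from our neighborhood lies in infinitely many $S_j$. If $S_j\ne\emptyset$, the bound for sections gives $e^{-jm}=O(e^{-j\nu'\ell'})$. So such a point can exist only if $\nu'\ell'\le m$. By the volume bound, a maximal $2\eps e^{-j}$-separated subset of $S_j$ has $O(e^{j(n-\nu'\ell')})$ elements. The balls of radius $2\eps e^{-j}$ around them cover $S_j$, and therefore $\dim(\limsup_jS_j)\le n-\nu'\ell'$. Now let $\nu'\to\nu$. \qed

\medskip
We turn to $K=K^*$. Consider one of its patches, made from $f$ and $Z$, in the coordinates it had before rotation. Let $Z^*:=\xi Z\times\mathrm{int}\{\chi=1\}$ and
$$X^*:=\{p(z)+\delta u(z)\;|\;z\in Z^*,\ 1\le\delta\le2\}.$$

\begin{Lemma}\label{transfer}
We have $\dim X^*\ge\dim Z+n-m$. Let $x=p(z)+\delta u(z)\in X^*$, and let $V$ consist of the first $m$ columns of $J(z)$. Then $d(x;K^*)=\delta$ and $V$ is a frame at $x$. For symmetric $H$ with $\alpha\le H\le\beta$ and for $w\in\R^m$, put $\widehat H:=T_z(H)$ and $v:=\xi\sigma(z)^{-1}(\widehat H+\delta)w$. Then, uniformly in $H$ as $w\to0$,
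$$\|\Pi(x+Vv)-\Pi(x)-V\widehat H(\widehat H+\delta)^{-1}v\|\le2\xi\,\mathcal D(z'/\xi,w,H)+O(\|w\|^2).$$
\end{Lemma}
\noindent{\bf Proof:} For $y$ near $Z^*$, the point $p(y)$ is the point of $K^*$ with outer normal $u(y)$. Hence $\Pi(p(y)+\delta u(y))=p(y)$. In particular, $(z,\delta)$ is recovered from $\mathbf n(x)$ and $\delta(x)$, and is a Lipschitz function of $x\in X^*$. So $\dim X^*\ge\dim(Z^*\times[1,2])\ge\dim Z+n-m$.

By Lemma \ref{chart}, $Dp(y)=J(y)D^2\varphi(y)+\sigma(y)^{-1}T_y(c)J(y)$. Here $D^2\varphi$ is bounded and the other factors are locally Lipschitz. Therefore the locally Lipschitz map
$$y\mapsto p(y)-J(z)\nabla\varphi(y)-\sigma(z)^{-1}T_z(c)J(z)y$$
has derivative $O(\|y-z\|)$ a.e. Take $y:=z+(\xi w,0)$. Then $\nabla\varphi(y)-\nabla\varphi(z)=(\xi(H-c)w+\xi\zeta,0)$, where $\|\zeta\|=\mathcal D(z'/\xi,w,H)$. It follows that
$$p(y)-p(z)=\xi\sigma(z)^{-1}V\widehat Hw+\xi V\zeta+O(\|w\|^2),\qquad u(y)-u(z)=\xi\sigma(z)^{-1}Vw+O(\|w\|^2).$$
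Thus $p(y)+\delta u(y)=x+Vv+\xi V\zeta+O(\|w\|^2)$. This point projects to $p(y)$, and $\Pi$ is $1$-Lipschitz. The estimate follows. \qed

\medskip
The theorem below combines the two halves. Dimension estimates of a related kind, for the growth of divided differences of H\"older functions of one variable, can be found in \cite{MN}. Note that for scalar $A,B$, applying Ivanov's inequality along lines would give only the bound $n-\nu\ell/m$ in part (i).

\begin{Theorem}\label{main}
Let $0\le r<R\le\infty$ and $1\le m\le n-1$. Let $A\ne B$ belong to $\Sym_m(r,R)$, and put $\ell:=\ell_{r,R}(A,B)$.
\begin{enumerate}[\rm(i)]
\item For every $K\in\mathcal K(r,R)$ and $\nu>0$, the set $E(A,B,\nu)$ is empty if $\nu\ell>m$. Otherwise,
$$\dim E(A,B,\nu)\le n-\nu\ell.$$
\item For $K=K^*$, equality holds whenever $A$ and $B$ are scalar and $0<\nu\ell<m$.
\item For $K=K^*$, arbitrary $A,B$ as above, and any $\eps>0$, we have
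$$\dim\big(E_\eps(A,B,\nu)\cap\{x\;|\;1\le d(x;K^*)\le2\}\big)\ge n-\nu(\ell+\eps)$$
for all sufficiently small $\nu>0$. In particular, Lemma \ref{upper} fails for every $\ell'>\ell$.
\end{enumerate}
If $r>0$, the boundary of $K^*$ is $C^{1,1}$.
\end{Theorem}
\noindent{\bf Proof:} Part (i) follows from Lemma \ref{upper}, by exhausting $\R^n\setminus K$ with compact sets and letting $\ell'\to\ell$.

For (ii), let $A=a<b=B$. Choose rational numbers $r<\alpha<a'<a<b<b'<\beta<R$ (the rational ones being $\alpha,a',b',\beta$) with $\alpha<c<\beta$, and a rational $\nu'>\nu$. We can do so with $\nu'\ell_{\alpha,\beta}(a',b')$ smaller than $m$ and as close to $\nu\ell$ as we wish. Take a rational $0<\eta<\min(\alpha,a-a',b'-b)$, and consider the $\eta$-patch made from Lemma \ref{radial} for $(a',b',\nu')$. By Lemma \ref{transfer}, $\dim X^*\ge n-\nu'\ell_{\alpha,\beta}(a',b')$. It remains to show that $X^*\subset E(a,b,\nu)$.

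Let $x=p(z)+\delta u(z)\in X^*$ and $\eps>0$, and take $g$ and $\{t_i\}$ from Lemma \ref{radial}. By \eqref{patch}, $T_z(a')<a<b<T_z(b')$. So each interval $[t_{2i},t_{2i-1}]$ contains points $t'_{2i-1}>t'_{2i}$ at which $T_z(g(t)/t)$ equals $a$ and $b$, respectively. Put
$$\tau(t):=\xi\sigma(z)^{-1}\big(T_z(g(t)/t)+\delta\big)\,t.$$
Since $T_z$ is affine and positive on $[\alpha,\beta]$, we have $\tau'=\xi\sigma(z)^{-1}(T_z(g')+\delta)>0$ a.e. Also $\tau(t_i')\ge\xi t_i'/2$. Hence $\{\tau(t_i')\}$ decreases to zero and has frequency at least $\nu'$. Apply Lemma \ref{transfer} with $\|w\|=t=t_i'$ and $H=g(t)/t$. Since $\widehat H$ is scalar, $v$ runs through the whole sphere of radius $\tau(t_i')$. The error divided by $\tau(t_i')$ is at most $4\eps+O(t_i')$. Thus $\tau(t_i')$ is an $(H_i,5\eps)$-scale for all large $i$, and $x\in E_{5\eps}(a,b,\nu)$. As $\eps$ was arbitrary, (ii) is proved.

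For (iii), choose a rational $\eps'>0$ with $6\eps'\le\eps$ and $(1+\eps')(\ell+2\eps')\le\ell+\eps$. Choose admissible rational $\alpha,\beta,\eta$ and rational matrices $A'\ne B'$ in $\Sym_m(\alpha,\beta)$ with
$$\ell_{\alpha,\beta}(A',B')<\ell+\eps',\qquad\|A'-A\|+\eta<\eps',\qquad\|B'-B\|+\eta<\eps'.$$
For small $\nu$, take a rational $\nu'\in[\nu,(1+\eps')\nu]$ and the $\eta$-patch made from Lemma \ref{general} for $(A',B',\eps',\nu')$. Then $\dim X^*\ge n-\nu(\ell+\eps)$. Let $x=p(z)+\delta u(z)\in X^*$ and $\tau_i:=\xi t_i/\sigma(z)$. Apply Lemma \ref{transfer} with $H=A'$ for odd $i$ and $H=B'$ for even $i$. If $\|v\|=\tau_i$, then $\|w\|\le t_i$, because $\widehat H+\delta\ge1$. So the error divided by $\tau_i$ is at most $4\eps'+O(t_i)$. Furthermore, $\|\widehat H-H_i\|<\eps'$ by \eqref{patch}, and $H\mapsto H(H+\delta)^{-1}=I-\delta(H+\delta)^{-1}$ is $1$-Lipschitz on positive definite matrices when $\delta\ge1$. Hence $\tau_i$ is an $(H_i,6\eps')$-scale for all large $i$, and $X^*\subset E_\eps(A,B,\nu)$. \qed

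\begin{Remark}{\rm We compare this with the planar sets of \cite{ANV}, in the notation of that paper. Put $q(\theta):=(\Pi(2e^{i\theta/2})-1)/(i\theta)$. It is shown there that $q(t_n)\to1/2$ for $t_n=\alpha_n+\alpha_{n+1}$.

In Case B, where $\alpha_n=C\lambda^n$, the radii of the arcs tend to $r_\infty=2\lambda/(1+\lambda)$. By the proof of \cite[Lemma 2.5]{ANV}, the flat piece $S_nT_{n-1}$ and its parameter interval $[s_n,t_{n-1}]$ both have length asymptotic to $\kappa t_{n-1}$, where $\kappa=(1-\lambda)^2/(2+2\lambda)$. So $q(s_n)\to a/(a+1)$, with $a=1-2\kappa$. The quotient therefore oscillates between the radii $a$ and $1$ with frequency $\nu=1/\log(1/\lambda)$, and
$$\ell_{r_\infty,\infty}(a,1)=\log\frac{1-r_\infty}{a-r_\infty}=\log\frac1\lambda.$$
Relative to its limiting curvature bound, that example lies exactly on the borderline $\nu\ell=m=1$.

In Case A, where $\alpha_n$ decays like a power of $n$, we have $t_{n+1}/t_n\to1$. Since $q$ is Lipschitz in $\log\theta$, it tends to $1/2$. By \cite[Lemma 2.1]{ANV} the directional derivative exists, as conjectured at the end of that paper.}
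\end{Remark}

\begin{Remark}{\rm We do not know the largest possible dimension of $E(A,B,\nu)$ when $A$ and $B$ are not both scalar. For scalars $a<b$ and $m\ge2$, we conjecture that Theorem \ref{main}(i) remains true if \eqref{scale} is weakened to the requirement that $\langle\Pi(x+tVw)-\Pi(x),Vw\rangle/t$ be alternately at most $a/(a+\delta)+\eps$ and at least $b/(b+\delta)-\eps$ for all $w\in\Sigma_m$.}
\end{Remark}

\end{document}
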